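Claude

*Autonomous unpublished manuscript*

Article

# Root Count and Concave Envelope for the Projectile Equation under a Class of Nonlinear Drag Laws with Applications

**Abstract:** The nonlinear equations of the projectile problem are studied with air resistance, for a point mass in a still, uniform medium under uniform gravity. The drag $D(v)$ is assumed positive and $C^3$, with $D(v)/v$ nondecreasing and $\sqrt{D(v)}/v$ convex in $\log v$. This covers the quadratic law and all sums of powers $v^n$, $n\ge1$, with positive coefficients. Three results are proved. The first is that, for every launch speed, the envelope of the trajectories is strictly concave and every target below it, at positive horizontal distance, is hit by exactly two trajectories. Hence the optimal angle on a smooth convex hill is unique, and Newton's method for the maximal range converges monotonically from the right. The second is that the root count can fail under arbitrarily $C^1$-small changes of the drag coefficient. The third concerns $D=\lambda v^n$, $n\ge1$: the optimal angle on level ground is below $45^\circ$ for all $\lambda$ and all speeds if and only if $n\le n_*$, where $n_*\approx3.41$ is the root of an explicit equation.

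**Keywords:** nonlinear equation; Newton's method; projectile; air resistance; envelope; Tartaglia's problem

**MSC:** 65H05; 34B15; 70F40

## 1. Introduction

Convergence theorems for iterative methods usually assume that the equation $f(x)=0$ has a simple root and that a starting value near it is known. Under these assumptions the best local order is now known, since the Kung–Traub conjecture has been proved [1]. In an application one must still find out how many roots there are, whether they are simple, and where to start.

Sivakumar and Jayaraman [2] proposed three weighted Newton methods and tested them on seven applied problems. The first problem asks for the launch angle that carries a projectile farthest onto a hill. They solve it by intersecting the hill with the envelope of all trajectories, following [3]. Air resistance is neglected, so the envelope is a parabola and their equation is a quadratic. Iteration becomes necessary when the resistance is restored. In units where the mass and the acceleration of gravity are $1$, the position $\mathbf r=(x,y)$ then satisfies

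$$
\mathbf r''=-(0,1)-\frac{D(v)}{v}\,\mathbf r',\qquad v=|\mathbf r'|,\qquad \mathbf r(0)=0,\quad \mathbf r'(0)=V(\cos\theta,\sin\theta). \tag{1}
$$

The basic questions about the roots go back to Tartaglia (1537). He asserted that the range is greatest at $45^\circ$ and that each shorter range is obtained from two elevations. Groetsch [4] treated the second assertion for linear drag, where (1) is solvable in elementary functions. Kantrowitz and Neumann [5] treated it, together with the envelope and convex hills, for an explicitly solvable approximation to quadratic drag. For the exact quadratic law, approximate formulas for the envelope are given in [6]. Price and Romano [7] studied the laws $D=\lambda v^n$ and showed that the optimal angle can exceed $45^\circ$. In the limit of weak drag this happens beyond a critical exponent close to $3.41$. We have not found a proof of the root count, or of the concavity of the envelope, for the exact system (1), even with quadratic drag.

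The aim of this paper is to settle these questions, at every launch speed, for the admissible laws of Definition 1. These include all positive combinations of powers $v^n$ with $n\ge1$. The proof uses the classical hodograph reduction of Johann Bernoulli, but needs no formula for the trajectories. Its new ingredient is a convexity property of certain level curves, which gravity and drag each preserve.

Section 2 collects the preliminaries and Section 3 constructs the level curves. Section 4 proves the root count and the concavity of the envelope. Section 5 lists admissible laws and shows that the convexity assumption on the drag cannot be omitted. Section 6 treats the hill problem and determines for which exponents $n\ge1$ the optimal angle is always below $45^\circ$. Section 7 contains the conclusions.

## 2. Preliminaries

Throughout, $V>0$ and $|\theta|<\pi/2$. We write

$$
k(v)=D(v)/v,\qquad \ell=\log v,\qquad d(\ell)=D(e^\ell),\qquad C(\ell)=e^{-2\ell}d(\ell).
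$$

Thus $C$ is the drag coefficient, up to a constant factor.

**Definition 1.** *A $C^3$ function $D:(0,\infty)\to(0,\infty)$ is an admissible law if*

- *(A1) $k$ is nondecreasing, that is, $C+C'\ge0$;*
- *(A2) $\sqrt C$ is convex, that is, $2CC''\ge (C')^2$.*

Both conditions are independent of the units. Let $u=x'(t)$ be the horizontal velocity and $\varphi$ the inclination of the velocity. From (1),

$$
u'=-ku,\qquad (\tan\varphi)'=-1/u,\qquad v'=-\sin\varphi-D(v). \tag{2}
$$

**Lemma 1.** *Let $D$ be positive and $C^3$, and assume (A1). Each trajectory is a graph $y=Y(x,\theta)$, $0\le x<X(\theta)$, with $Y_{xx}<0$. Along it $\varphi$ decreases to $-\pi/2$ and $y\to-\infty$. The number $X=\sup_\theta X(\theta)$ is finite, the set $\mathcal O=\{(x,\theta):0<x<X(\theta)\}$ is open, and $Y\in C^3(\mathcal O)$. For all $x_1>0$ and $y_1\in\mathbb R$, the set*

$$
\{(x,\theta)\in\mathcal O:\ x\ge x_1,\ Y(x,\theta)\ge y_1\} \tag{3}
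$$

*is compact.*

**Proof.** By (A1), $D(v)\to\infty$ as $v\to\infty$. Since $v'\le1-D(v)$, the speed has a bound independent of $\theta$, and so $0<k\le\bar k$ for some constant $\bar k$. Hence $u(0)e^{-\bar kt}\le u\le V\cos\theta$. The solution therefore exists for all $t\ge0$, with $\tan\varphi\to-\infty$ and $Y_{xx}=-1/u^2$. The openness of $\mathcal O$ and the smoothness of $Y$ follow from $u>0$ and the inverse function theorem.

Put $a=1/(2\bar k)$. Whenever $y'\ge-a$, we have $y''=-1-ky'\le-1/2$. Thus $y'\le-a$ for $t\ge2(V+a)$. From that time on $k\ge k(a)>0$, so $u$ decays exponentially, uniformly in $\theta$. This gives $X<\infty$, and $y\to-\infty$ uniformly in $\theta$.

On the set (3) the flight time is consequently at most some $t_1$, and $x_1\le Vt_1\cos\theta$. The corresponding pairs $(t,\theta)$ form a compact set, and (3) is its continuous image. □

**Lemma 2.** *Suppose that $g\le0$ on $(0,z_0)$, $g\ge0$ on $(z_0,1)$, and $w$ is nondecreasing. Then*

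$$
\int_0^1gw\,dz\ge w(z_0)\int_0^1g\,dz,
$$

*provided the integrals exist. The same holds if the signs of $g$ are reversed and $w$ is nonincreasing.*

**Proof.** In both cases $g(z)\,(w(z)-w(z_0))\ge0$. □

The following standard estimates are needed only in Section 5.

**Lemma 3** ([8], Chapter VIII). *Let $A$ and $L$ be smooth on a compact interval. Suppose that $L'$ vanishes only at an interior point $\varphi_0$, and that $L''(\varphi_0)=1$. Then, as $\eta\downarrow0$,*

$$
\int A\cos(L/\eta)\,d\varphi=\sqrt{2\pi\eta}\,A(\varphi_0)\cos\!\big(L(\varphi_0)/\eta+\pi/4\big)+O(\eta),
$$

*and the integrals over all subintervals are $O(\eta^{1/2})$. The estimates are uniform in compact smooth families of such data.*

## 3. Construction of the Level Curves

In this section the launch speed $e^\ell$ is variable. Let $L(\varphi;\theta,\ell)$ be the logarithm of the speed when the inclination has dropped to $\varphi$. By (2),

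$$
L_\varphi=\frac{\sin\varphi+d(L)}{\cos\varphi},\qquad L(\theta;\theta,\ell)=\ell,\qquad
x_\varphi=-e^{2L},\qquad y_\varphi=-e^{2L}\tan\varphi. \tag{4}
$$

We call the graphs of the solutions $L$ *hodographs*.

**Height above a line:** Fix $\beta\in(-\pi/2,\pi/2)$. For $\theta>\beta$, the quantity $y\cos\beta-x\sin\beta$ has its unique maximum along the trajectory at $\varphi=\beta$. This maximum is

$$
H(\theta,\ell)=\int_\beta^\theta e^{2L(\varphi;\theta,\ell)}\,\frac{\sin(\varphi-\beta)}{\cos\varphi}\,d\varphi>0. \tag{5}
$$

The function $H$ is $C^3$. Also $H_\ell>0$, because $L_\ell$ solves a homogeneous linear equation with initial value $1$. Write $s=\sin\theta$, $c=\cos\theta$ and $p=\tan\theta$. Differentiation of (5) along a hodograph gives

$$
cH_\theta+(s+d)H_\ell=e^{2\ell}\sin(\theta-\beta). \tag{6}
$$

**Level curves:** Since $H_\ell>0$, the level curves of $H$ are graphs over $\theta$. Define

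$$
m=-H_\theta/H_\ell,\qquad T=\partial_\theta+m\,\partial_\ell,\qquad K=Tm.
$$

Then $T$ differentiates along these graphs, $m$ is their slope, and $K$ is their second derivative. We also put

$$
\tau=-\cot(\theta-\beta),\qquad \delta=\tau-m,\qquad \varepsilon=C'/C,
$$

and note that

$$
\tau_\theta=1+\tau^2,\qquad 1+p\tau=\frac{-\sin\beta}{c\,\sin(\theta-\beta)}. \tag{7}
$$

A dot denotes the derivative $\partial_\theta+c^{-1}(s+d)\,\partial_\ell$ along a hodograph.

**Lemma 4.** *For $\theta>\beta$,*

$$
\dot m=1+p\delta-\tau m+2m^2+\frac dc\,(\tau+\varepsilon m), \tag{8}
$$

$$
\dot\delta=\Big(\tau+2m-p+\frac{\varepsilon d}{c}\Big)\delta-\frac dc\,(1+\varepsilon)\,\tau, \tag{9}
$$

$$
\begin{aligned}
\dot K={}&\Big(6m-2\tau+\frac{\varepsilon d}{c}\Big)K+2\delta(1+p\tau)-2m(1+m^2+\delta^2)\\
&+\frac dc\Big(1+2\tau^2+2\varepsilon\tau m+\frac{C''}{C}\,m^2\Big).
\end{aligned} \tag{10}
$$

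**Proof.** Let $\Gamma=1/H_\ell$ and $\psi=e^{-2\ell}/\sin(\theta-\beta)$. Equation (6) reads

$$
\Gamma=\psi\,(s-cm)+\psi d,\qquad\text{where}\quad \psi d=C/\sin(\theta-\beta).
$$

From the definitions, $m_\ell=T\Gamma/\Gamma$ and $K_\ell=T(m_\ell)+m_\ell^2=T^2\Gamma/\Gamma$. The dot derivative equals $T+\Gamma(c\psi)^{-1}\partial_\ell$. Therefore

$$
\dot m=K+\frac{T\Gamma}{c\psi},\qquad \dot K=TK+\frac{T^2\Gamma}{c\psi}. \tag{11}
$$

The derivatives of the factors in $\Gamma$ are

$$
\begin{aligned}
T\psi&=\psi(\tau-2m), & T^2\psi&=\psi\big[(\tau-2m)^2+1+\tau^2-2K\big],\\
T(s-cm)&=c+sm-cK, & T^2(s-cm)&=-(s-cm)+2sK-c\,TK,\\
T(\psi d)&=\psi d\,(\tau+\varepsilon m), & T^2(\psi d)&=\psi d\,\Big[1+2\tau^2+2\varepsilon\tau m+\frac{C''}{C}m^2+\varepsilon K\Big].
\end{aligned}
$$

Substitution in the first equation of (11) gives (8). Equation (9) follows from $\dot\delta=1+\tau^2-\dot m$ and $\tau^2+\tau m-2m^2=\delta(\tau+2m)$.

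In the second equation of (11) the terms $TK$ cancel. The terms free of $d$ are

$$
\big[(\tau-2m)^2+\tau^2-2K\big](p-m)+2(\tau-2m)(1+pm-K)+2pK.
$$

This equals $(6m-2\tau)K+2\delta(1+p\tau)-2m(1+m^2+\delta^2)$, which proves (10). □

**Lemma 5.** *As $\sigma=\theta-\beta\downarrow0$, we have $m=-1/\sigma+O(1)$ and $K=1/\sigma^2+O(1/\sigma)$, uniformly for bounded $\ell$.*

**Proof.** The substitution $\varphi=\beta+\sigma r$ in (5) gives $H=\sigma^2G(\sigma,\ell)$. Here $G$ is $C^3$ up to $\sigma=0$, and $G(0,\ell)=e^{2\ell}/(2\cos\beta)$. Hence $-\sigma m=(2G+\sigma G_\sigma)/G_\ell$ is $C^2$ and equals $1$ at $\sigma=0$. It follows that $m+1/\sigma$ is $C^1$ up to $\sigma=0$. Both estimates follow, since $K=m_\sigma+mm_\ell$. □

## 4. Concavity Analysis

The main step is to show that every critical point of $H$ with respect to the angle is a nondegenerate maximum.

**Theorem 1.** *Let $D$ be admissible, and suppose that $H_\theta(\theta_0,\ell_0)=0$ with $\theta_0>\beta$. Then*

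$$
\theta_0-\beta\ge\pi/2,\qquad \beta<0,\qquad H_{\theta\theta}(\theta_0,\ell_0)<0.
$$

**Proof.** Restrict all functions to the hodograph through $(\theta_0,\ell_0)$, for $\beta<\theta\le\theta_0$. On this arc $\ell$ is bounded, and $m(\theta_0)=0$.

*Step 1: $\delta\ge0$ wherever $\tau\le0$.* The condition $\tau\le0$ describes the initial interval $\sigma\le\pi/2$. There the last term of (9), taken with its sign, is nonnegative by (A1). By Lemma 5, the coefficient of $\delta$ in (9) is $-3/\sigma+O(1)$. So (9) has a positive integrating factor $I=O(\sigma^3)$. The product $I\delta$ is nondecreasing on this interval and tends to $0$ as $\sigma\downarrow0$. Hence $\delta\ge0$.

In particular, $m\le\tau<0$ for $\sigma<\pi/2$. Therefore $\theta_0-\beta\ge\pi/2$ and $\beta<0$. By (7), $1+p\tau>0$ on the whole arc.

*Step 2: $m\le0$ and $\delta\ge0$ on the whole arc.* At any zero of $m$ we have $\tau\ge0$, so (8) gives

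$$
\dot m=1+p\tau+\frac dc\,\tau>0.
$$

Thus $m$ has only one zero, namely $\theta_0$, and $m<0$ before it. Where $\tau>0$ this gives $\delta>0$. Elsewhere Step 1 applies.

*Step 3: $K>0$ on the whole arc.* By Step 2, the terms $2\delta(1+p\tau)$ and $-2m(1+m^2+\delta^2)$ in (10) are nonnegative. By (A2),

$$
2\tau^2+2\varepsilon\tau m+\frac{C''}{C}m^2\ge2\Big(\tau+\frac{\varepsilon m}{2}\Big)^2\ge0.
$$

Hence $\dot K\ge(6m-2\tau+\varepsilon d/c)K$. Since $K>0$ near $\beta$ by Lemma 5, it remains positive up to $\theta_0$. At that point $K=-H_{\theta\theta}/H_\ell$, which completes the proof. □

We now fix the launch speed $V$ again.

**Theorem 2.** *Let $D$ be admissible.*

*(a) For $0<x<X$, the set $I_x=\{\theta:(x,\theta)\in\mathcal O\}$ is an interval, and $Y(x,\cdot)\to-\infty$ at both of its ends. The function $Y(x,\cdot)$ has exactly one critical point $\Theta(x)$, and $Y_{\theta\theta}<0$ there.*

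*(b) The envelope $\rho(x)=Y(x,\Theta(x))$ is $C^2$ on $(0,X)$ and satisfies*

$$
\rho'<0,\qquad \rho''<0,\qquad \Theta-\arctan\rho'\ge\pi/2,\qquad \lim_{x\uparrow X}\rho(x)=-\infty.
$$

*(c) Let $x>0$. The aiming equation $Y(x,\theta)=y$ has exactly two roots $\theta$, both simple, if $x<X$ and $y<\rho(x)$. It has exactly one root, which is double, if $x<X$ and $y=\rho(x)$. Otherwise it has no root.*

**Proof.** Suppose that $Y_\theta(x_0,\theta_0)=0$, and let $\beta$ be the inclination of that trajectory at $x_0$. With this $\beta$, put $h(\theta)=H(\theta,\log V)$. Define $\xi(\theta)$ by $Y_x(\xi,\theta)=\tan\beta$, so that $h=Y(\xi,\theta)\cos\beta-\xi\sin\beta$. Differentiating, we obtain

$$
h'=Y_\theta\cos\beta,\qquad h''=\Big(Y_{\theta\theta}-\frac{Y_{x\theta}^2}{Y_{xx}}\Big)\cos\beta. \tag{12}
$$

Thus $h'(\theta_0)=0$, and Theorem 1 gives $h''(\theta_0)<0$. Since $Y_{xx}<0$, the Hessian matrix of $Y$ at $(x_0,\theta_0)$ is negative definite.

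By Theorem 1, every critical point of $h$ on the interval $(\beta,\pi/2)$ is a strict local maximum. So $\theta_0$ is the only one, and it is the strict global maximum. Trajectories with $\theta\le\beta$ satisfy $y\cos\beta-x\sin\beta\le0$. Consequently, all trajectories with $\theta\ne\theta_0$ lie strictly below the line $y\cos\beta-x\sin\beta=h(\theta_0)$. This line passes through $(x_0,Y(x_0,\theta_0))$.

We have shown that any critical point of $Y(x,\cdot)$ is its strict global maximum on $I_x$. Hence there is at most one. By the compactness of (3), $Y(x,\cdot)\to-\infty$ at both ends of every component of $I_x$, so every component contains a critical point. This proves (a), and (c) follows from (a).

The implicit function theorem shows that $\Theta$ and $\rho$ are $C^2$. At $(x,\Theta(x))$ we have

$$
\rho'=Y_x=\tan\beta,\qquad \rho''=Y_{xx}-\frac{Y_{x\theta}^2}{Y_{\theta\theta}}<0.
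$$

The other two inequalities in (b) come from Theorem 1. Finally, suppose that $\rho(x_j)$ is bounded below along a sequence $x_j\uparrow X$. Then the points $(x_j,\Theta(x_j))$ lie in a compact set of the form (3). This is impossible, because $x<X$ on $\mathcal O$. □

## 5. Examples

For $D=\sum_i\lambda_iv^{n_i}$ with $\lambda_i>0$ and $n_i\ge1$, condition (A1) is clear. Also $C=\sum_i\lambda_ie^{(n_i-2)\ell}$ satisfies $CC''\ge(C')^2$ by the Cauchy–Schwarz inequality, which gives (A2). Table 1 lists some cases. Its last column is proved in Section 6.

**Table 1.** Some admissible laws ($\lambda,\lambda_1,\lambda_2>0$).

| Law | $D(v)$ | Optimal angle on level ground |
|---|---|---|
| Stokes | $\lambda v$ | always below $45^\circ$ |
| Newton | $\lambda v^2$ | always below $45^\circ$ |
| Oseen | $\lambda_1v+\lambda_2v^2$ | always below $45^\circ$ |
| Schiller–Naumann | $\lambda_1v+\lambda_2v^{1.687}$ | always below $45^\circ$ |
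| Cubic | $\lambda v^3$ | always below $45^\circ$ |
| Quartic | $\lambda v^4$ | above $45^\circ$ for weak drag |

The next theorem shows that (A2) cannot be omitted. The drag coefficients in it converge to a constant, uniformly together with their first derivatives in $\ell$.

**Theorem 3.** *Let $0<\lambda V^2\le1/2$ and*

$$
D_\eta(v)=\lambda v^2\big(1+\eta^{5/4}\cos(\eta^{-1}\log v)\big).
$$

*For small $\eta>0$ this law satisfies (A1). There is a fixed point $(x_0,0)$, $x_0>0$, for which the number of trajectories through it tends to infinity as $\eta\downarrow0$. The number of local maxima of the range on level ground also tends to infinity.*

**Proof.** Condition (A1) holds because $C+C'=\lambda(1+O(\eta^{1/4}))$. Symbols without the index $\eta$ will refer to $D=\lambda v^2$.

The envelope $\rho$ is positive near $0$, so it has a zero $x_0$ by Theorem 2. Put $\theta_0=\Theta(x_0)>0$. For $\theta$ near $\theta_0$, let $\beta=\beta(\theta)$ be the inclination at abscissa $x_0$. For $\theta=\theta_0$ the height at $x_0$ is

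$$
0=\int_{\tan\beta}^{\tan\theta_0}p\,u^2\,dp.
$$

Since $u$ increases with the slope $p$, we get $|\beta|>\theta_0$. Together with $\theta_0-\beta\ge\pi/2$, this gives $\beta<-\pi/4$. The impact speed is at most $V$, because energy decreases. So $\sin\beta+D<0$ at impact.

By (4), $L_\varphi$ is therefore negative at $\beta$ and positive at $\theta$, for all $\theta$ near $\theta_0$. At any zero of $L_\varphi$, equation (4) gives $L_{\varphi\varphi}=1$. Thus there is exactly one zero $\varphi_0$, and it lies in $(\beta,\theta)$. Let $\ell_{\min}(\theta)=L(\varphi_0)$. The function $L_\theta$ solves a homogeneous linear equation with initial value $-L_\varphi(\theta)\ne0$. Hence $\ell_{\min}'(\theta_0)\ne0$.

Let $\Xi=L_\eta-L$, on an interval of inclinations extending slightly below $\beta$. Gronwall's inequality gives $\Xi=O(\eta^{5/4})$. The perturbation of $d$ has derivative $O(\eta^{1/4})$, so variation of constants in (4) yields

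$$
\Xi(\varphi)=-\eta^{5/4}\int_\varphi^\theta S(\varphi,\zeta)\cos(L(\zeta)/\eta)\,d\zeta+O\big(\eta^{1/4}\|\Xi\|_\infty\big),
$$

where $S$ is smooth and positive. By Lemma 3, $\|\Xi\|_\infty=O(\eta^{7/4})$, and the remainder is $O(\eta^2)$.

By (4), the coordinates $x(\varphi)$ and $y(\varphi)$ change by $O(\eta^{7/4})$ in the $C^1$ norm. Linearizing at the abscissa $x_0$, we find

$$
\begin{aligned}
Y_\eta(x_0,\theta)-Y(x_0,\theta)&=2\int_\beta^\theta\Xi\,e^{2L}(\tan\varphi-\tan\beta)\,d\varphi+O(\eta^{7/2})\\
&=-\eta^{5/4}\int_\beta^\theta A(\zeta,\theta)\cos(L(\zeta)/\eta)\,d\zeta+O(\eta^2).
\end{aligned}
$$

Here $A$ is smooth, and positive for $\zeta>\beta$.

Fix $M>0$. For $|\theta-\theta_0|\le M\eta$ we have $Y(x_0,\theta)=O(\eta^2)$, and Lemma 3 gives

$$
Y_\eta(x_0,\theta)=-\sqrt{2\pi}\,A(\varphi_0,\theta)\,\eta^{7/4}\cos\!\big(\ell_{\min}(\theta)/\eta+\pi/4\big)+O(\eta^2).
$$

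The phase runs through an interval whose length tends to $2M|\ell'_{\min}(\theta_0)|$. Since $M$ is arbitrary, the number of sign changes of $Y_\eta(x_0,\cdot)$ tends to infinity. The range minus $x_0$ has the same sign as $Y_\eta(x_0,\theta)$, so both assertions follow. □

## 6. Some Applications

**Application 1: Maximal range on a hill.** Let the hill be $y=\omega(x)$, where $\omega\in C^2[0,\infty)$ is convex and $\omega(0)\le0$. The projectile is thus fired from a tower of height $-\omega(0)$. The problem in [2] has a linear $\omega$ and no drag.

The function $Y(\cdot,\theta)-\omega$ is strictly concave and tends to $-\infty$. So it has a unique positive zero $R(\theta)$, the range. This holds for all $\theta$ if $\omega(0)<0$, and exactly for $\tan\theta>\omega'(0)$ if $\omega(0)=0$.

**Theorem 4.** *Let $D$ be admissible and let $\omega$ be as above. Then $f=\rho-\omega$ has exactly one zero $x_m$ in $(0,X)$, and this zero is simple. The range $R$ has exactly one critical point $\theta_m=\Theta(x_m)$. It is a nondegenerate global maximum, and $R(\theta_m)=x_m$. For every $x_0\in(x_m,X)$, the Newton iterates*

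$$
x_{j+1}=x_j-f(x_j)/f'(x_j)
$$

*decrease to $x_m$ with order two.*

**Proof.** A trajectory with $\tan\theta>\omega'(0)$ shows that $f>0$ near $0$. By Theorem 2, $f''<0$ and $f\to-\infty$ at $X$. Hence $f$ has exactly one zero $x_m$, and $f'<0$ on $[x_m,X)$.

The tangents of $f$ lie above its graph, so $x_m<x_{j+1}<x_j$. The limit of the iterates is a zero of $f$, and the order is two because $f'(x_m)f''(x_m)\ne0$.

At impact $\omega'-Y_x>0$, and differentiation of $Y(R,\theta)=\omega(R)$ gives $R'=Y_\theta/(\omega'-Y_x)$. Thus $R'(\theta)=0$ exactly when $\theta=\Theta(R(\theta))$, which forces $f(R(\theta))=0$. So $\theta_m$ is the only critical point. There $R''=Y_{\theta\theta}/(\omega'-Y_x)<0$. □

Evaluating $f(x)$ requires the angle $\Theta(x)$. By Theorem 2(a), this angle is the only sign change of $Y_\theta(x,\cdot)$, so bisection finds it from any bracket in $I_x$. The same trajectory supplies $\rho'(x)$ as its slope. If $D$ and $\omega$ are $C^\infty$, then so is $f$. Multipoint methods for simple zeros, such as those in [2], then keep their local orders.

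**Application 2: The $45^\circ$ rule.** Now let $\omega=0$. For $n\ge1$ define

$$
J(n)=\int_0^1\Big(\frac{1+z^2}{2}\Big)^{(n-1)/2}dz,\qquad E(n)=\Big(n+1-\frac4n\Big)J(n).
$$

**Lemma 6.** *There is a number $n_*\in(3,4)$ such that $E<2$ on $[1,n_*)$ and $E>2$ on $(n_*,\infty)$. Moreover, $nJ(n)\le2$ for $1\le n\le3$.*

**Proof.** Let $N=\sqrt{(1+z^2)/2}$. The function $\log N$ is convex on $[0,1]$, and its tangent at $z=1$ gives $\log N\ge-(1-z)/2$. By Chebyshev's integral inequality,

$$
J'(n)\ge J(n)\int_0^1\log N\,dz\ge-J(n)/4.
$$

Hence $nJ(n)$ increases on $[1,3]$, and its value at $3$ is $2$.

On $[1,2]$ we have $E\le1$. On $[2,4]$ the logarithmic derivative of $n+1-4/n$ is at least $5/16$, so $E$ is strictly increasing there. Also $E(3)=16/9$.

For $n\ge4$ we use $J(n)\ge2(1-e^{-(n-1)/2})/(n-1)$. This gives $E>2$ as soon as

$$
(n+1-4/n)\,e^{-(n-1)/2}<2-4/n.
$$

The left side decreases for $n\ge4$ and the right side increases. At $n=4$ the inequality reads $4e^{-3/2}<1$, which is true. □

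Numerical quadrature gives $n_*\approx3.41$, but this value is not used below. The number $n_*$ is the known critical exponent for weak drag [7]. The point of the next theorem is that the same threshold holds for drag of every strength. The easier cases, namely part (a) and $n\le3$, may well occur in the older ballistic literature.

**Theorem 5.** *Let $\theta_m$ be the optimal angle on level ground.*

*(a) If $D$ is admissible and $D(v)/v^2$ is nonincreasing, then $\theta_m<\pi/4$ for every $V$.*

*(b) If $D=\lambda v^n$ with $1\le n\le n_*$, then $\theta_m<\pi/4$ for all $\lambda,V>0$.*

*(c) If $D=\lambda v^n$ with $n>n_*$, then $\theta_m>\pi/4$ whenever $\lambda V^n$ is sufficiently small.*

**Proof.** By Theorem 4, $\theta_m-\pi/4$ has the sign of $R'(\pi/4)$. Parametrize a trajectory by $\tan\varphi=-z\tan\theta$, $z\ge-1$. Put

$$
s=\sin\theta,\qquad \mu=\frac{V\cos\theta}{u},\qquad N=\sqrt{1-s^2+s^2z^2}.
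$$

Then (2) gives

$$
\mu_z=Vs\,k(VN/\mu),\qquad \mu(-1)=1,\qquad R=V^2\sin\theta\cos\theta\int_{-1}^Z\mu^{-2}dz. \tag{13}
$$

The impact parameter $Z$ is determined by $\int_{-1}^Zz\mu^{-2}dz=0$. Since $\mu$ is increasing, $Z>1$. We differentiate this constraint to eliminate $Z_s$, and find that $R'(\pi/4)$ is a positive multiple of

$$
-\int_{-1}^Z(Z-z)\,\mu^{-3}\mu_s\,dz. \tag{14}
$$

From now on everything is evaluated at $s^2=1/2$, where $N^2=(1+z^2)/2$.

*Proof of (a).* The partial derivative of $Vs\,k(VN/\mu)$ with respect to $s$, at fixed $\mu$, is

$$
V\big[k+vk'(v)(1-N^{-2})\big].
$$

The hypotheses give $0\le vk'\le k$, and $1-N^{-2}>-1$ for $z\ne0$. So this derivative is positive for $z\ne0$. Hence $\mu_s>0$ for $z>-1$, and (14) is negative.

*Reduction for power laws.* Write $J=J(n)$ and define

$$
\Lambda(z)=\int_0^zN^{n-1}d\zeta,\qquad P(z)=n\Lambda(z)-2zN^{n-1},\qquad b=P(1)=nJ-2.
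$$

The functions $\Lambda$ and $P$ are odd, and

$$
\partial_s(sN^{n-1})=nN^{n-1}-(n-1)N^{n-3}=N^{n-3}\Big(1-\frac n2(1-z^2)\Big)=-P'(z). \tag{15}
$$

By (13), $\mu^n=1+a\int_{-1}^zsN^{n-1}d\zeta$ with $a=n\lambda V^n$. So $\mu^n$ is a positive multiple of $1+\alpha\Lambda$, where $\alpha=as/(1+asJ)\in(0,1/J)$. Also $(\mu^n)_s=-a(P+b)$. Put

$$
\gamma=2/n,\qquad U=(1+\alpha\Lambda)^{-\gamma},\qquad W=(1+\alpha\Lambda)^{-\gamma-1}.
$$

Then $\int_{-1}^ZzU\,dz=0$, and by (14) the number $\pi/4-\theta_m$ has the sign of

$$
F=-\int_{-1}^Z(Z-z)\,W\,(P+b)\,dz. \tag{16}
$$

*Proof of (c).* As $a\to0$, we have $\alpha\to0$ and $Z\to1$. Thus $F$ tends to

$$
F_0=2\int_0^1(zP-b)\,dz=\frac{n\,(2-E(n))}{n+2}. \tag{17}
$$

To verify the last equality, let $M_2=\int_0^1z^2N^{n-1}dz$. Integration by parts gives $\int_0^1zP\,dz=\tfrac12[nJ-(n+4)M_2]$. Integration of $(zN^{n+1})'$ gives $J+(n+2)M_2=2$. These two relations yield (17). By Lemma 6, $F_0<0$ for $n>n_*$.

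*Proof of (b) when $b\le0$.* By (15), $P$ first increases and then decreases on $[0,\infty)$. The increasing part may be empty, and it ends before $z=1$. Since $P(0)=0\ge b$, we get $P>b$ on $(0,1)$ and $P+b<0$ on $(1,\infty)$. The weight $w=(Z-z)W$ is positive and strictly decreasing on $[-1,Z)$. Therefore

$$
F\ge\int_0^1\Big[\big(w(-z)-w(z)\big)(P-b)-2b\,w(z)\Big]dz>0.
$$

*Proof of (b) when $b>0$.* By Lemma 6 we now have $3<n<4$ and $F_0\ge0$. We first estimate $\Delta=P-bz$ on $[0,1]$. It vanishes at both ends, and (15) gives

$$
-\Delta''=\frac{n-1}{2}\,z\,\big[nN^{n-3}-(n-3)N^{n-5}\big].
$$

The bracket increases from $2^{(5-n)/2}(3-n/2)\ge\sqrt2$ at $z=0$ to $3$ at $z=1$. With $\nu=(n-1)/12$, comparison of second derivatives yields

$$
\sqrt2\,\nu\,z(1-z^2)\le\Delta\le3\nu\,z(1-z^2).
$$

The inequality $F_0\ge0$ means $\int_0^1z\Delta\,dz\ge2b/3$. The upper bound for $\Delta$ then gives $\nu\ge5b/3$. Since $5\sqrt2>7$, the lower bound gives

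$$
\Delta\ge\tfrac73\,b\,z(1-z^2)\qquad(0\le z\le1). \tag{18}
$$

In particular, $P$ is positive and concave on $(0,1]$.

For $\zeta\ge1$ define

$$
\Psi(\zeta)=-\int_{-1}^\zeta(\zeta-z)\,W(P+b)\,dz+2b\int_{-1}^\zeta zU\,dz.
$$

Then $F=\Psi(Z)$. It suffices to prove that $\Psi''\ge0$, $\Psi'(1)\ge0$ and $\Psi(1)>0$. We shall use the identity

$$
(zU)'=W\,(1+\alpha P/n). \tag{19}
$$

(i) By (19), $\Psi''=W\,[\,b-(1-2b\alpha/n)P\,]$. Since $b=nJ-2<2$, we have $0<2b\alpha/n<2b/(b+2)<1$. Also $P\le b$ on $[1,\infty)$. Hence $\Psi''\ge0$.

(ii) Pairing $z$ with $-z$, we obtain

$$
\Psi'(1)=\int_0^1\big(W(-z)-W(z)\big)(P-b)\,dz+2b\Big(U(1)-\int_0^1W\,dz\Big).
$$

The last term is nonnegative by (19). The function $P-b$ is concave, negative at $0$ and zero at $1$, and its integral is at least $b/12$ by (18). So it changes sign once, from negative to positive. The factor $W(-z)-W(z)$ is nonnegative and increasing. Lemma 2 now gives $\Psi'(1)\ge0$.

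(iii) On $[-1,1]$ we have $|\alpha\Lambda|\le\alpha J<1$. So the binomial series

$$
U=\sum_{i\ge0}c_i(-\alpha\Lambda)^i,\qquad W=\sum_{i\ge0}c_i\Big(1+\frac{ni}{2}\Big)(-\alpha\Lambda)^i
$$

converge uniformly, and all $c_i$ are positive. The even part of $-(1-z)(P+b)$ is $zP-b$, and its odd part is $-\Delta$. Hence $\Psi(1)=2\sum_ic_i\alpha^ig_i$, where, with $j=ni/2$,

$$
g_i=(1+j)\int_0^1\Lambda^i(zP-b)\,dz\quad(i\text{ even}),\qquad
g_i=\int_0^1\Lambda^i\big[(1+j)\Delta-2bz\big]dz\quad(i\text{ odd}).
$$

The function $zP$ is log-concave on $(0,1]$ and equals $b$ at $z=1$. So the set where $zP\ge b$ is an interval ending at $1$. Lemma 2 and $F_0\ge0$ give $g_i\ge0$ for even $i$.

For odd $i$, inequality (18) gives

$$
g_i\ge b\int_0^1\Big(\frac{\Lambda}{z^{n/2}}\Big)^i\,z^{j+1}\Big[\tfrac73(1+j)(1-z^2)-2\Big]dz.
$$

The quotient $\Lambda/z^{n/2}$ is positive, and it is nonincreasing because $P\ge0$. The bracket changes sign once, from positive to negative. Since $j>3/2$,

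$$
\int_0^1z^{j+1}\Big[\tfrac73(1+j)(1-z^2)-2\Big]dz=\frac{2(4j-5)}{3(j+2)(j+4)}>0.
$$

Lemma 2 gives $g_i>0$. Thus $\Psi(1)>0$, so $F>0$ and $\theta_m<\pi/4$. □

## 7. Conclusions

For every admissible drag law, and in particular for the quadratic law, the aiming equation has the same root count as in a vacuum: two roots below a strictly concave envelope, one on it, and none above it. The maximal range on a convex $C^2$ hill is the unique zero of a concave function. This zero is simple, and Newton's method reaches it from every point of the domain to its right. Among the power laws with $n\ge1$, the optimal angle on level ground stays below $45^\circ$ at all drag strengths exactly when $n\le n_*$.

Theorem 3 shows that monotonicity of $D(v)/v$ alone does not give the root count, although (A2) is not claimed to be necessary. Wind, lift, variable air density and laws that violate (A1) or (A2), such as those with a drag crisis or a transonic peak in the drag coefficient, are not covered.
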